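# On the Capability of PID among Linear Output Feedback Controllers for Superlinear Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** PID control regulates second order uncertain systems globally when the nonlinearity is Lipschitz, but may fail when it grows faster than linearly. How large a ball of initial states can then be regulated, and would a more elaborate linear controller do better? We study these questions for linear controllers that are driven by the regulation error alone and start from rest at an arbitrary time. They may have any order, and may be time-varying, delayed or sampled. For second order systems whose unknown force is bounded by a convex $C^1$ function $\varphi$ of the speed, vanishing only at zero, the supremum of the achievable radii is exactly $\sup_{s>0}s^2/\sqrt{s^2+\varphi(s)^2}$. Every smaller radius is achieved by a PID controller with a filtered derivative. For every larger radius, one fixed plant has a finite escape time under each of these linear controllers. For systems of order $r\ge2$ whose nonlinearity is bounded by $\varphi$ of the state norm, we determine the radius up to factors depending only on $r$. In particular, such controllers can handle the growth $\|x\|^{1+\epsilon}$ semiglobally if and only if $(r-1)\epsilon<1$.

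## 1. Introduction

The PID controller is linear and has very few parameters, yet it is routinely applied to plants that are nonlinear and poorly known. It is therefore of interest to know which of its limitations come from its simple form, and which are shared by all linear controllers.

Zhao and Guo (2016) proved that PID control globally regulates second order systems with an unknown Lipschitz nonlinearity. They also gave two counterexamples: a third order system, and the second order system with nonlinearity $\|x\|^{1+\epsilon}$, which has a finite escape time for every choice of gains. Their positive result has since been sharpened to exact gain regions under derivative bounds, see Zhao (2026) and Zhao, Zhu and Guo (2026). Further impossibility results for classical PID, together with nonlinear remedies, were given by Zhao, Wang and Xue (2025).

In the superlinear counterexample, the bad initial state is chosen after the gains. So one may hope to regulate any prescribed ball by retuning. This is true if the derivatives of the error are measured, as Zhao and Guo (2019) showed for an extended PID controller of any order. In most implementations, however, the derivatives are obtained by filtering the error.

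Several things are known in that situation. A linear high-gain observer can destabilize a nonlinear plant by peaking, and saturation is a remedy (Esfandiari and Khalil, 1992). Nonlinear output feedback achieves semiglobal stabilization without growth restrictions (Teel and Praly, 1994), although fast growth in unmeasured states can prevent global stabilization (Mazenc, Praly and Dayawansa, 1994). Linear output feedback achieves semiglobal stabilization under suitable polynomial growth bounds (Qian, 2005). We are not aware of an earlier finite bound on the regulated ball that holds for all linear controllers at once.

In this paper we prove such a bound, in the spirit of the capability theory of Xie and Guo (2000). It applies to linear controllers that see only the error and start from rest at an arbitrary time. For second order plants with a convex bound in the velocity, the bound is exact, and filtered PID reaches every radius below it. The same holds for plants with quadratic growth in the velocity and arbitrary growth in the position. For order $r$, the bound is sharp up to factors depending on $r$ when the nonlinearity vanishes at the setpoint. The growth rate and the order, which Zhao and Guo (2016) treated separately, then combine into the single threshold $(r-1)\epsilon=1$.

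The critical exponent $r/(r-1)$ is familiar from the output feedback literature just cited, and the positive half of Theorem 3 is a standard high-gain argument. The contributions are the impossibility results and their exact match with PID at order two. The impossibility proof adapts the test function method for blow-up, see Kaplan (1963) and, for the use of convex conjugates, Baras and Pierre (1985). The additional step is a backward continuation argument that bounds the effect of an arbitrary linear controller.

Section 2 formulates the problem and Section 3 states the results. Section 4 contains the proofs, with one lemma deferred to the Appendix. Section 5 concludes.

## 2. Problem Formulation

Let $y(t)\in\mathbb R^n$ be the output of a system of order $r\ge2$, and let $y^*$ be a setpoint. Put $e=y-y^*$ and $x=(x_1,\dots,x_r)=(e,\dot e,\dots,e^{(r-1)})$. We consider

$$\dot x_j=x_{j+1}\quad(1\le j<r),\qquad \dot x_r=f(x)+u. \tag{1}$$

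Throughout, $f:\mathbb R^{rn}\to\mathbb R^n$ is locally Lipschitz and norms are Euclidean. For $r=2$, this is Newton's law for a unit mass.

A *linear controller* is specified by its step response, a Borel measurable, locally bounded $n\times n$ matrix function $S(t,t')$ on $0\le t'\le t$. Started from rest at time $t_0\ge0$, it produces by superposition

$$u(t)=-S(t,t_0)e(t_0)-\int_{t_0}^tS(t,t')\dot e(t')\,dt'. \tag{2}$$

This formula does not require a measurement of $\dot e$. For example, consider

$$\dot\xi=A_c(t)\xi+B_c(t)e,\qquad \xi(t_0)=0,\qquad u=-C_c(t)\xi-D_c(t)e,$$

with Borel measurable, locally bounded coefficients and transition matrix $\Phi$. Integration by parts gives (2) with

$$S(t,t')=D_c(t)+C_c(t)\int_{t'}^t\Phi(t,t'')B_c(t'')\,dt''.$$

A delay $\Delta$ corresponds to $S=\mathbf 1_{\{t'\le t-\Delta\}}I$, and a sample-and-hold device to $S=\mathbf 1_{\{t'\le\lfloor t\rfloor\}}I$. The controller is *time-invariant* if $S$ depends only on $t-t'$.

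A special case is the *filtered PID controller of order $r$*. Its transfer function from $-e$ to $u$, in each coordinate, is

$$C(z)=\frac{k_0+k_1z+\dots+k_rz^r}{z(1+\tau z)^{r-1}},\qquad\tau>0. \tag{3}$$

For $r=2$, this is the usual industrial form

$$C(z)=k_p+\frac{k_i}{z}+\frac{k_dz}{1+\tau z}. \tag{4}$$

By the usual contraction argument, (1)–(2) has a unique maximal solution, which is either defined for all $t\ge t_0$ or unbounded on a finite interval. We say that it *escapes by time $T$* if it is not defined on all of $[t_0,T]$.

A controller *regulates* a set $\mathcal B$ for a class $\mathscr F$ if the solution is global and tends to $0$ for all $f\in\mathscr F$, all $t_0\ge0$ and all $x(t_0)\in\mathcal B$. Thus the controller is not told when the transient will begin. Define

$$R_{\rm lin}(\mathscr F)=\sup\{R>0:\text{ some controller (2) regulates }\{\|x\|\le R\}\text{ for }\mathscr F\},$$

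with $\sup\varnothing=0$. Define $R_{\rm PID}(\mathscr F)$ in the same way, but allow only the controllers (3) and require exponential convergence. Clearly $R_{\rm PID}\le R_{\rm lin}$. An infinite value means that semiglobal regulation is possible.

## 3. The Main Results

A *growth function* is a convex $C^1$ function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(s)>0$ for $s>0$. Its slope $L(s)=\varphi(s)/s$ is nondecreasing and satisfies $L\le\varphi'$. Put

$$\rho_r=\sup_{s>0}\frac{s}{(1+L(s)^2)^{(r-1)/2}}\in(0,\infty]. \tag{5}$$

Our negative results apply to any single plant for which there is a unit vector $\eta\in\mathbb R^n$ with

$$\eta^\top f(x)\ge\varphi(\|x_r\|)\qquad\text{for all }x. \tag{6}$$

The designer may know this plant exactly.

**Theorem 1.** *Let $r=2$, let $\varphi$ be a growth function, and let*

$$\mathscr V_\varphi=\{f:\ \|f(x)\|\le\varphi(\|x_2\|)\text{ for all }x\}.$$

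*Then, in every dimension $n$,*

$$R_{\rm PID}(\mathscr V_\varphi)=R_{\rm lin}(\mathscr V_\varphi)=\rho_2=\sup_{s>0}\frac{s^2}{\sqrt{s^2+\varphi(s)^2}}.$$

*More precisely:*

*(i) If $0<R<\rho_2$, some controller (4) with positive parameters regulates $\{\|x\|\le R\}$ for $\mathscr V_\varphi$, with exponential convergence.*

*(ii) Suppose that $R>\rho_2$, that $f$ satisfies (6), and that*

$$T>\frac{R}{R-\rho_2}\int_R^\infty\frac{ds}{\varphi(s)}, \tag{7}$$

*where the integral is automatically finite. Then for every linear controller there are $t_0\in[0,T)$ and $\|x(t_0)\|\le R$ such that the solution escapes by time $T$. For a time-invariant controller one can take $t_0=0$.*

**Remark 1.** For $\varphi(s)=s^{1+\epsilon}$, an elementary maximization gives

$$\rho_2=\begin{cases}\infty,&0<\epsilon<1,\\ 1,&\epsilon=1,\\ \epsilon^{-1/2}(\epsilon-1)^{(\epsilon-1)/(2\epsilon)},&\epsilon>1.\end{cases}$$

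For cubic growth, for instance, the critical radius is $1/\sqrt2$.

**Remark 2.** The formula has a simple informal explanation. A fast derivative filter turns the initial error into a velocity jump $-k_dx_1$, the familiar derivative kick. The damping $k_d=L(s)$ dominates the nonlinearity at speeds below $s$. So one needs $\|x_2-k_dx_1\|<s$ on the ball, that is, $R\sqrt{1+L(s)^2}<s$. Part (ii) shows that extra states, matrix gains, delays and time variation cannot improve this compromise. The time bound (7) is also independent of the controller.

At the critical quadratic growth, the exact answer is unaffected by an unknown load or by arbitrary growth in the position.

**Theorem 2.** *Let $r=2$, $M>0$ and $D\ge0$, and let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing. Let $\mathscr Q$ consist of all $f$ with*

$$\|f(0)\|\le D,\qquad\|f(x)-f(0)\|\le\ell(\|x_1\|)\,\|x\|+M\|x_2\|^2\quad\text{for all }x.$$

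*Then $R_{\rm PID}(\mathscr Q)=R_{\rm lin}(\mathscr Q)=1/M$.*

The most common transient in practice is a setpoint step applied to a loop at rest. It corresponds to $x_2(t_0)=0$. A controller that does nothing may avoid escape in this case, so a mild nondegeneracy condition is needed. We say that a controller *resists constant loads* if $x_2$ is bounded for every constant $f$, when $t_0=0$ and $x(0)=0$. Every finite-dimensional time-invariant controller that internally stabilizes the double integrator has this property.

**Proposition 1.** *Let $r=2$, let $\varphi$ be a growth function, and put $\sigma=\sup_{s>0}s^2/\varphi(s)$.*

*(i) If $0<R<\sigma$, some controller (4) that resists constant loads regulates $\{\|x_1\|\le R,\ x_2=0\}$ for $\mathscr V_\varphi$, with exponential convergence.*

*(ii) If $R>\sigma$ and $f$ satisfies (6), then for every linear controller that resists constant loads, some solution with $t_0\ge0$, $\|x_1(t_0)\|\le R$ and $x_2(t_0)=0$ has a finite escape time.*

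**Remark 3.** Controllers that measure the velocity, or that saturate, are not of the form (2). Neither are controllers that weight the setpoint to avoid the derivative kick. Setpoint weighting does not, however, change the response to a jump in the sensor offset. When $f$ depends only on the velocity, such a jump leads to the same equations, with $e$ the measured error, and Proposition 1 applies to it.

We now turn to systems of any order.

**Theorem 3.** *For each $r\ge2$ there is a constant $c_r>0$, depending only on $r$, with the following property. Let $\varphi$ be a growth function, let $D\ge0$, and let*

$$\mathscr F_{\varphi,D}=\{f:\ \|f(0)\|\le D,\ \ \|f(x)-f(0)\|\le\varphi(\|x\|)\text{ for all }x\}.$$

*Then*

$$c_r\rho_r-D\le R_{\rm PID}(\mathscr F_{\varphi,D})\le R_{\rm lin}(\mathscr F_{\varphi,D})\le(r+2)^r\rho_r .$$

*In particular, each of the two radii is infinite if and only if*

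$$\liminf_{s\to\infty}\frac{\varphi(s)}{s^{r/(r-1)}}=0. \tag{8}$$

*Moreover, if $f$ satisfies (6) and $R>(r+2)^r\rho_r$, then for every linear controller some solution with $t_0\in[0,1)$ and $\|x(t_0)\|\le R$ escapes by time $1$.*

For the superlinear example of Zhao and Guo (2016) and its higher order versions, we obtain the following.

**Corollary 1.** *Let $\epsilon>0$ and $r\ge2$, fix any setpoint, and consider the single scalar plant*

$$y^{(r)}=\|(y,\dot y,\dots,y^{(r-1)})\|^{1+\epsilon}+u .$$

*If $(r-1)\epsilon<1$, then $R_{\rm PID}=\infty$. If $(r-1)\epsilon\ge1$, then $R_{\rm lin}<\infty$. If $r=2$ and $\epsilon=1$, then $R_{\rm PID}=R_{\rm lin}=1$.*

**Remark 4.** Remark 7 in the preprint Zhao and Guo (2019) anticipates semiglobal results for extended PID with a linear high-gain observer. If the observer may start from the zero state, such results need a growth restriction. Already for $\ddot y=\dot y^2+u$, no choice of controller and observer gains regulates a ball of radius greater than $1$.

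## 4. Proofs of the Main Results

**Proof of Theorem 1:** For (i), choose $s>0$ with $R\sqrt{1+L(s)^2}<s$. Put $a=L(s)$ and $b=R\sqrt{1+a^2}/s<1$. Every $f\in\mathscr V_\varphi$ satisfies $f(0)=0$ and $\|f(x)\|\le a\|x_2\|$ for $\|x_2\|\le s$. On the ball of radius $R$ we have $a\|x_1\|+\|x_2\|\le bs$. Hence (i) follows from Lemma A in the Appendix.

The function $f(x)=\varphi(\|x_2\|)\eta$ belongs to $\mathscr V_\varphi$ and satisfies (6), so it remains to prove (ii). We arrange the argument so that it can be reused for Proposition 1 and Theorem 3.

*Step 1: an integral inequality, for any $r\ge2$.* Let $m$ be continuous and nonincreasing on $[0,T]$, positive and $C^1$ on $[0,T)$, with $m(T)=0$. Then $\dot m$ is integrable. Define the bounded measurable functions

$$\mu_1(t)=\int_t^Tm(t')S(t',t)^\top\eta\,dt',\qquad\mu_{j+1}(t)=\int_t^T\mu_j(t')\,dt',\qquad\mu=\mu_{r-1}.$$

If $K_S$ bounds $\|S\|$ up to time $T$, then

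$$\|\mu_1(t)\|\le K_S(T-t)\,m(t). \tag{9}$$

Consider a solution defined on $[t_0,T]$. Applying Fubini's theorem to (2) and integrating by parts $r-2$ times, we get

$$\int_{t_0}^Tm\,\eta^\top u\,dt=-\sum_{j=1}^{r-1}\mu_j(t_0)^\top x_j(t_0)-\int_{t_0}^T\mu^\top x_r\,dt .$$

Now multiply $\dot x_r=f(x)+u$ by $m\eta^\top$ and integrate. For any $f$, this gives

$$m(t_0)\eta^\top x_r(t_0)-\sum_{j=1}^{r-1}\mu_j(t_0)^\top x_j(t_0)=\int_{t_0}^T\big[(\mu-\dot m\eta)^\top x_r-m\,\eta^\top f(x)\big]dt. \tag{10}$$

Let $\varphi^*(\nu)=\sup_{s\ge0}(\nu s-\varphi(s))$ for $\nu\ge0$. This function is nonnegative and nondecreasing. If $\nu s>\varphi(s)$, then $L(s)<\nu$, so (5) gives $s\le\rho_r(1+\nu)^{r-1}$. Therefore

$$\varphi^*(\nu)\le\rho_r(1+\nu)^r. \tag{11}$$

If $f$ satisfies (6), the right side of (10) is at most $Q(t_0)$, where

$$Q(t)=\int_t^Tm\,\varphi^*\!\Big(\frac{\|\mu\|-\dot m}{m}\Big)dt'. \tag{12}$$

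The function $Q$ does not depend on the solution.

*Step 2: the test function for $r=2$.* Let $\beta\in\{0,1\}$, and put

$$\mathcal B_1=\{\|x\|\le R\},\qquad\mathcal B_0=\{\|x_1\|\le R,\ x_2=0\},\qquad\rho=\sup_{s>0}\frac{s}{\sqrt{\beta+L(s)^2}}.$$

Thus $\rho=\rho_2$ if $\beta=1$, and $\rho=\sigma\ge\rho_2$ if $\beta=0$.

Assume that $R>\rho$, that $f$ satisfies (6), and that no solution with $t_0\in[0,T)$ and $x(t_0)\in\mathcal B_\beta$ escapes by time $T$. Write $\kappa=\|\mu\|/m$. Maximizing the left side of (10) over $\mathcal B_\beta$, for each starting time, gives

$$R\,m(t)\sqrt{\beta+\kappa(t)^2}\le Q(t),\qquad0\le t<T. \tag{13}$$

Since $L(s)\ge s/\rho-1$, we have $L(s)\to\infty$ and $\int_1^\infty ds/\varphi<\infty$. Since $\varphi(s)\le L(1)s$ on $[0,1]$, we have $\int_0^1ds/\varphi=\infty$. For $\theta\in(\rho/R,1)$ we may therefore define $q(t)>0$ and $m(t)$ on $[0,T)$ by

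$$\int_{q(t)}^\infty\frac{ds}{\varphi(s)}=(1-\theta)(T-t),\qquad m=\frac1q\,L(q)^{-1/(1-\theta)}. \tag{14}$$

Differentiation gives

$$\dot q=(1-\theta)\varphi(q),\qquad-\frac{\dot m}{m}=\varphi'(q)-\theta L(q)>0. \tag{15}$$

As $t\to T$, we have $q\to\infty$, $m\to0$ and $qm\to0$. Hence $m$ is admissible in Step 1. By (15) and convexity,

$$\frac{d}{dt}(qm)=-m\big(q\varphi'(q)-\varphi(q)\big)=-m\,\varphi^*(\varphi'(q)),$$

and so

$$q(t)m(t)=\int_t^Tm\,\varphi^*(\varphi'(q))\,dt'. \tag{16}$$

*Step 3: backward continuation.* We claim that

$$\kappa\le\theta L(q) \tag{17}$$

on $[0,T)$. The proof uses two implications.

(a) If (17) holds on $(t,T)$, then $Q(t)\le q(t)m(t)$. Indeed, by (15) the argument of $\varphi^*$ in (12) is then at most $\varphi'(q)$, and (16) applies.

(b) If $Q(t)\le(\theta R/\rho)\,q(t)m(t)$, then (17) holds at $t$. Indeed, (13) and the definition of $\rho$ give

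$$\sqrt{\beta+\kappa^2}\le\theta q/\rho\le\theta\sqrt{\beta+L(q)^2},$$

so $\kappa^2\le\theta^2L(q)^2-(1-\theta^2)\beta$.

By (9), inequality (17) holds near $T$, so $Q$ is finite there by (a). By (11), the integrand in (12) is bounded on compact subsets of $[0,T)$. Hence $Q$ is finite and continuous on $[0,T)$.

Let $t_*$ be the infimum of those $t\in[0,T)$ for which (17) holds on $[t,T)$. By (a), $Q(t_*)\le q(t_*)m(t_*)$. Since $\theta R/\rho>1$, continuity and (b) give (17) on a neighbourhood of $t_*$ in $[0,T)$. This forces $t_*=0$ and proves the claim. From (a) and (13) we conclude that

$$R\sqrt{\beta+\kappa(t)^2}\le q(t),\qquad0\le t<T. \tag{18}$$

*Step 4: conclusion.* Take $\beta=1$. Then (18) gives $q(0)\ge R$, so (14) gives

$$(1-\theta)T\le\int_R^\infty\frac{ds}{\varphi(s)}.$$

Letting $\theta\downarrow\rho_2/R$ contradicts (7). Hence some solution escapes by time $T$. If the controller is time-invariant, this solution can be shifted to start at time $0$. ∎

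**Proof of Theorem 2:** The class $\mathscr Q$ contains $M\|x_2\|^2\eta$, and $\rho_2=1/M$ for $\varphi(s)=Ms^2$. Thus Theorem 1(ii) gives $R_{\rm lin}(\mathscr Q)\le1/M$.

Conversely, let $MR<b<1$, and take $\delta$ and $E$ from Lemma A for this $b$. Put $\ell_0=\ell(E/M)$ and $a=\ell_0+Ms$, where $s>0$ is to be chosen. Then $Es/a\le E/M$. So for $f\in\mathscr Q$, $\|x_1\|\le Es/a$ and $\|x_2\|\le s$,

$$\|f(x)-f(0)\|\le\ell_0\|x_1\|+a\|x_2\|.$$

For all sufficiently large $s$ we have

$$\ell_0\le\delta a^2,\qquad D\le\delta as,\qquad R\sqrt{1+a^2}\le bs.$$

Lemma A now gives $R_{\rm PID}(\mathscr Q)\ge R$. ∎

**Proof of Proposition 1:** For (i), choose $s$ with $RL(s)<s$, and apply Lemma A with $a=L(s)$ and $b=Ra/s$.

For (ii), suppose that none of the solutions in question escapes. Steps 2 and 3 above then apply with $\beta=0$, for every $T>0$ and every $\theta\in(\sigma/R,1)$. By (18), $\kappa\le q/R$.

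The function $\mu$ depends on the controller but not on the plant. We may therefore use it in (10) for the constant plant $f\equiv\eta$, with $t_0=0$ and $x(0)=0$. By assumption, this solution satisfies $\|x_2\|\le V$ for some constant $V$. Hence $\int_0^Tm\,dt\le V\int_0^T(\|\mu\|-\dot m)\,dt$, and (15) gives

$$\int_0^Tm\Big[1-V\Big(\frac qR+\varphi'(q)-\theta L(q)\Big)\Big]dt\le0. \tag{19}$$

Fix $\theta$ so close to $1$ that $V(1-\theta)\varphi'(0)<1$. By (14), the integrand is a fixed function of $T-t$. It is integrable near $T-t=0$, because $m$ and $qm$ are bounded there and $\dot m$ is integrable.

As $T-t\to\infty$, we have $q\to0$, so the bracket tends to $1-V(1-\theta)\varphi'(0)>0$. Also, $m$ is positive and nondecreasing in $T-t$. Thus the left side of (19) tends to $+\infty$ as $T\to\infty$, a contradiction. ∎

**Proof of Theorem 3:** We first prove the last assertion. It implies the upper bound, since $\varphi(\|x_r\|)\eta\in\mathscr F_{\varphi,D}$.

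Suppose that none of the solutions in question escapes by time $1$. Apply Step 1 of the proof of Theorem 1 with $T=1$ and $m(t)=(1-t)^r$. Maximizing the left side of (10) over the ball gives

$$R\max\{m(t),\|\mu_1(t)\|\}\le Q(t),\qquad0\le t<1. \tag{20}$$

We claim that $\|\mu_1(t)\|\le1-t$ on $[0,1)$. By (9), this holds near $t=1$. If it holds on $(t_*,1)$, then on that interval $\|\mu(t)\|\le(1-t)^{r-1}$, and hence

$$1+\frac{\|\mu\|-\dot m}{m}\le\frac{r+2}{1-t}.$$

By (11) and (12), it follows that

$$Q(t_*)\le(r+2)^r\rho_r(1-t_*)<R(1-t_*). \tag{21}$$

As before, $Q$ is finite and continuous on $[0,1)$. Hence $Q(t)<R(1-t)$ on a neighbourhood of $t_*$, and (20) gives the claimed bound there. The continuation argument of Step 3 proves the claim. Now (20) and (21) at time $0$ give $R\le Q(0)<R$, a contradiction.

For the lower bound, consider

$$C_0(z)=\frac{(z+1)^{r+1}-z^{r+1}}{z(1+\tau z)^{r-1}}.$$

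With $f=0$, the closed-loop characteristic polynomial in each coordinate is a constant multiple of

$$P_0(z)=z^{r+1}(1+\tau z)^{r-1}+(z+1)^{r+1}-z^{r+1}.$$

As $\tau\to0$, we have $P_0(z)\to(z+1)^{r+1}$ and $\tau^{r+1}P_0(z/\tau)\to z^{r+1}(1+z)^{r-1}$, locally uniformly. Thus $r+1$ roots of $P_0$ tend to $-1$, and the other $r-1$ are asymptotic to $-1/\tau$. Fix $\tau$, depending only on $r$, such that $P_0$ is Hurwitz.

The transfer function from $f$ to $e$ is $z(1+\tau z)^{r-1}/P_0(z)$. It vanishes at $z=0$, so the response of $x$ to a constant force decays exponentially. Writing $w=f(x)-f(0)$ and taking $t_0=0$, we obtain

$$\|x(t)\|\le Ke^{-2\lambda t}\big(\|x(0)\|+\|f(0)\|\big)+K\int_0^te^{-2\lambda(t-t')}\|w(t')\|\,dt'. \tag{22}$$

The constants $K\ge1$ and $\lambda>0$ depend only on $r$, since the linear part acts identically on each coordinate.

Put $\Lambda=\max\{1,K/\lambda\}$ and $c_r=1/(K\Lambda^{r-1})$, and let $0<R<c_r\rho_r-D$. By (5), there is $s>0$ such that $a=\Lambda\sqrt{1+L(s)^2}$ satisfies

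$$Ka^{r-1}(R+D)<s. \tag{23}$$

Use the controller $a^rC_0(z/a)$, which has the form (3). In the time $at$ and the variables $\tilde x_j=a^{1-j}x_j$, the loop has controller $C_0$ and force $a^{-r}f$. Moreover, $\|\tilde x\|\le\|x\|\le a^{r-1}\|\tilde x\|$. As long as $\|x\|\le s$,

$$a^{-r}\|f(x)-f(0)\|\le\frac{L(s)}a\|\tilde x\|\le\frac\lambda K\|\tilde x\|.$$

Applying (22) in the new variables and using Gronwall's inequality, we get

$$\|x(t)\|\le Ka^{r-1}(R+D)e^{-\lambda at}\qquad\text{whenever }\|x(0)\|\le R.$$

By (23), $\|x\|$ never reaches $s$. So the estimate holds for all $t$, and $R_{\rm PID}\ge R$.

Finally, the quotient in (5) equals $\min\{s,\ s^r/\varphi(s)^{r-1}\}$ up to factors depending only on $r$. Hence $\rho_r=\infty$ is equivalent to (8). ∎

**Proof of Corollary 1:** In error coordinates, $f(x)=\|(x_1+y^*,x_2,\dots,x_r)\|^{1+\epsilon}$. By the mean value theorem, $f\in\mathscr F_{\varphi,D}$ with $D=|y^*|^{1+\epsilon}$ and $\varphi(s)=c(s+s^{1+\epsilon})$, for some constant $c$. If $(r-1)\epsilon<1$, then (8) holds and $R_{\rm PID}=\infty$.

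On the other hand, $f$ satisfies (6) with $\eta=1$ and $\varphi(s)=s^{1+\epsilon}$. If $(r-1)\epsilon\ge1$, this growth function has $\rho_r<\infty$, and the last assertion of Theorem 3 gives $R_{\rm lin}<\infty$.

For $r=2$ and $\epsilon=1$, Theorem 1(ii) gives $R_{\rm lin}\le1$. Theorem 2, with $M=1$ and $\ell(s)=2|y^*|+s$, gives $R_{\rm PID}\ge1$. ∎

## 5. Conclusions

We have bounded the ball that can be regulated by linear controllers which see only the error and start from rest at an arbitrary time. For the second order classes in Theorems 1 and 2, the bound is exact and is approached by filtered PID. For these classes, the limitation of PID is therefore a limitation of linear error feedback itself.

Some questions remain. We have not decided what happens at the critical radius, and the constants in Theorem 3 do not match. Also, condition (6) is one-sided. The results cover the uncertainty class $|f|\le|x_2|^3$, but they give no upper bound for the single, exactly known plant $\ddot y=\dot y^3+u$.

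## 6. Appendix

**Lemma A.** *Let $r=2$. For every $b\in(0,1)$ there are $\delta>0$ and $E>1$ with the following property. For all $a,s>0$, there is a controller (4) with positive parameters that internally stabilizes the double integrator and regulates the set*

$$\{a\|x_1\|+\|x_2\|\le bs\},$$

*with exponential convergence, for all $f$ such that $\|f(0)\|\le\delta as$ and*

$$\|f(x)-f(0)\|\le\delta a^2\|x_1\|+a\|x_2\|\qquad\text{whenever }\|x_1\|\le Es/a,\ \|x_2\|\le s.$$

**Proof of Lemma A:** Pass to the time $at$, the variables $ax_1/s$ and $x_2/s$, and the force $f/(as)$. A controller $C(z)$ in the new variables corresponds to $a^2C(z/a)$ in the old ones. So we may assume $a=s=1$, and also $t_0=0$.

*Choice of the controller.* Put

$$\gamma=b^{-1/2}>1,\qquad\chi=\frac{1+\gamma^{-1}}2<1,\qquad W=\frac4{1-\chi}.$$

For small $\alpha\in(0,1/(2\gamma))$, write

$$P(z)=(z+\alpha)^2(z+\gamma)(z+1/\alpha)=z^4+Nz^3+p_2z^2+p_1z+p_0,$$

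and choose

$$\tau=\frac1N,\qquad k_i=\frac{p_0}N,\qquad k_p=\frac{p_1-k_i}N,\qquad k_d=\frac{p_2-k_p}N.$$

Then $z^2+C(z)=P(z)/(z(z+N))$, and $P$ is the characteristic polynomial of the linear closed loop. As $\alpha\to0$, we have $\alpha N\to1$, $k_i\sim\gamma\alpha^2$, $k_p\sim2\gamma\alpha$ and $k_d\to\gamma$. So the parameters are positive for small $\alpha$.

Let $g$ be the inverse Laplace transform of $z(z+N)/P(z)$. Put $h=\dot g$ and $g_0(t)=\int_0^tg$. Then $g(0)=0$ and $h(0)=1$, and all of $g_0,g,h,\dot h$ decay exponentially. With $d=f(0)$ and $w(t)=f(x(t))-d$, the solution satisfies

$$\begin{aligned}x_1&=h\,x_1(0)+g\,x_2(0)+g_0\,d+g*w,\\ x_2&=\dot h\,x_1(0)+h\,x_2(0)+g\,d+h*w.\end{aligned} \tag{24}$$

The transform of $h$ is

$$H(z)=\frac{z^2}{(z+\alpha)^2}\cdot\frac{z+N}{z+1/\alpha}\cdot\frac1{z+\gamma}.$$

Since $N>1/\alpha$, we have $|H(i\omega)|\le\alpha N/\gamma$ for all real $\omega$. Partial fractions give

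$$h(t)=A_1e^{-\gamma t}+A_2e^{-t/\alpha}+(A_3+A_4t)e^{-\alpha t},$$

where

$$A_1=\frac{\gamma^2(1+2\alpha^2)}{(\gamma-\alpha)^2(1-\alpha\gamma)}=1+O(\alpha),\qquad A_2=\frac{-\alpha(\gamma+2\alpha)}{(1-\alpha^2)^2(1-\alpha\gamma)}=-\gamma\alpha+O(\alpha^2),$$

$$A_3=1-A_1-A_2=O(\alpha),\qquad A_4=\frac{\alpha^2(N-\alpha)}{(\gamma-\alpha)(1/\alpha-\alpha)}=O(\alpha^2).$$

Consequently,

$$h=e^{-\gamma t}+h_1,\qquad\dot h=\gamma(e^{-t/\alpha}-e^{-\gamma t})+h_2,$$

where $h_1$ and $h_2$ are $O(\alpha)$ in $L^\infty(0,\infty)$ and $O(\sqrt\alpha)$ in $L^2(0,\infty)$. We have $|e^{-t/\alpha}-e^{-\gamma t}|\le e^{-\gamma t}$ and $\gamma b=\gamma^{-1}$. So for $\|x_1(0)\|+\|x_2(0)\|\le b$,

$$\|\dot h(t)x_1(0)+h(t)x_2(0)\|\le\gamma^{-1}e^{-\gamma t}+|h_1(t)|+|h_2(t)|. \tag{25}$$

Fix $\alpha$ so small that the parameters are positive, $\alpha N/\gamma\le\chi$, the right side of (25) has $L^2$ norm at most $1$, and

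$$\|h_1\|_\infty+\|h_2\|_\infty+W\|h_1\|_2\le1-\chi. \tag{26}$$

Let $K\ge1$ bound the $L^1$, $L^2$ and $L^\infty$ norms of $g_0$, $g$ and $h$. Set

$$E=K(3+W),\qquad\delta=\frac{1-\chi}{2(K+E)}.$$

These constants depend only on $b$.

*Boundedness.* Consider an interval $[0,t_1]$ on which $\|x_1\|\le E$ and $\|x_2\|\le1$. There $\|w\|\le\delta\|x_1\|+\|x_2\|$. Take $L^2$ norms on this interval in (24), using Young's inequality for $g*w$ and Plancherel's theorem for $h*w$. This gives

$$\|x_1\|_2\le K(2+\|w\|_2),\qquad\|x_2\|_2\le1+\delta K+\chi\|w\|_2 .$$

It follows that

$$\|w\|_2\le1+3\delta K+(\chi+\delta K)\|w\|_2\le2+\frac{1+\chi}2\|w\|_2,$$

so $\|w\|_2\le W$. By (24) and the Cauchy–Schwarz inequality, $\|x_1(t)\|\le K(2+W)<E$.

Next, split $h*w=e^{-\gamma t}*w+h_1*w$. Bound the first term using $\|w(t)\|\le1+\delta E$, and the second by $W\|h_1\|_2$. Then (24)–(26) give

$$\begin{aligned}\|x_2(t)\|&\le\gamma^{-1}e^{-\gamma t}+\gamma^{-1}(1-e^{-\gamma t})(1+\delta E)+\delta K+(1-\chi)\\&\le\gamma^{-1}+\tfrac32(1-\chi)<1.\end{aligned}$$

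The solution starts in the interior of $\{\|x_1\|\le E,\ \|x_2\|\le1\}$, and these strict bounds show that it never reaches the boundary. Hence it is global.

*Exponential convergence.* We have $\sup_\omega|H(i\omega)|+\delta\|g\|_1<1$. By continuity, there is $\lambda\in(0,\alpha)$ such that

$$\sup_\omega|H(i\omega-\lambda)|+\delta\|e^{\lambda t}g\|_1<1.$$

Multiply (24) by $e^{\lambda t}$ and repeat the $L^2$ estimate on $[0,t_1]$. The resulting bound is independent of $t_1$, so $e^{\lambda t}w\in L^2(0,\infty)$. By (24) and the Cauchy–Schwarz inequality, $e^{\lambda t}x(t)$ is bounded. ∎
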